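# Fair Regression with Dithered Predictions: Optimal Rates and Fewer Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression under statistical parity, given $n$ examples and a cost-sensitive classification oracle. The main theorem of Agarwal, Dudík and Wu (2019) assumes that the *thresholded* predictors have Rademacher complexity $O(n^{-\beta})$, and attains that accuracy with $\tilde O(n^{4\beta})$ oracle calls. We improve it in two ways. (1) We obtain the same guarantees with $\tilde O(\lvert\mathcal A\rvert^{1/2-\beta}n^{\beta})$ calls for $\lvert\mathcal A\rvert$ protected groups. This is $\tilde O(\sqrt n)$ however many groups there are. For smooth losses, $\tilde O(\lvert\mathcal A\rvert n^{\beta/2})$ calls also suffice. (2) We remove the assumption on thresholded predictors. If the regressors themselves have complexity $O(n^{-\omega})$ and each group has constant probability, then excess loss and excess disparity are both $\tilde O(n^{-\omega/2})$ for Lipschitz losses and $\tilde O(n^{-2\omega/3})$ for smooth losses. We prove that both exponents are minimax optimal among all learners, for every $\omega\in(0,1/2]$.

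## 1. Introduction

Decisions in lending, hiring and admissions often rest on a real-valued score. *Statistical parity* asks that the distribution of this score be nearly the same in every protected group. Agarwal, Dudík and Wu (2019), henceforth ADW, showed how to compete with the best fair mixture of predictors from an arbitrary class $\mathcal F$, even when the protected attribute is unavailable at prediction time. Their method reduces the task to classification over the class $\mathcal H$ of thresholded predictors.

Their guarantee (Theorem 2 in their paper) has two limitations. First, at the parametric rate it needs about $n^2$ oracle calls. Second, its fairness bound depends on the Rademacher complexity $R_n(\mathcal H)$ instead of $R_n(\mathcal F)$, a dependence that ADW believed to be unavoidable. For norm-bounded kernel predictors, $R_n(\mathcal H)$ need not tend to zero, and the bound is then vacuous.

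We address both limitations with one algorithm that uses the same oracle. In the table below, logarithmic factors are omitted, $n_a$ is the sample size of group $a$, and $\alpha$ is a grid width chosen by the user. We set $p=1$ for Lipschitz losses and $p=2$ for smooth ones.

| Assumption | Result | Excess loss | Excess disparity | Oracle calls |
|---|---|---|---|---|
| $R_n(\mathcal H)=O(n^{-\beta})$ | ADW | $n^{-\beta}$ | $n_a^{-\beta}$ | $n^{4\beta}$ |
| $R_n(\mathcal H)=O(n^{-\beta})$ | Corollary 1 | $n^{-\beta}$ | $n_a^{-\beta}$ | $\min\{\lvert\mathcal A\rvert^{1/2-\beta}n^\beta,\ \lvert\mathcal A\rvert n^{\beta/p}\}$ |
| $R_n(\mathcal F)=O(n^{-\omega})$ | Corollary 2 | $\alpha^p+n^{-\omega}$ | $n_a^{-\omega}/\alpha$ | $\min\{\sqrt n,\ \lvert\mathcal A\rvert/\alpha\}$ |

No learner can improve the tradeoff between $\alpha^p$ and $n^{-\omega}/\alpha$ in the last row (Theorem 3). For a given grid, our oracle bound is tight up to logarithms among reductions that return mixtures of oracle responses (Theorem 4).

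Much of the theory developed since ADW uses the protected attribute at prediction time, often through optimal transport (Chzhen et al., 2020; Le Gouic et al., 2020; Chzhen & Schreuder, 2022; Wang et al., 2026). Taturyan et al. (2024) avoid this for the square loss, but require accurate estimates of the regression function and of $\mathbb P[A=a\mid X]$. We keep the agnostic setting of ADW. Randomized rounding, or *dithering*, is classical (Gray & Stockham, 1993). Gitiaux and Rangwala (2020) add noise so that parity certificates for representations generalize, and Rothblum and Yona (2018) use Lipschitz surrogates to prove generalization of individual fairness. Our statistical contribution is to identify the optimal cost of smoothing in fair regression.

On the computational side, standard solvers already improve on $n^{4\beta}$. Multiplicative weights with bisection on the objective needs $\tilde O(n^{2\beta})$ calls (Arora et al., 2012). Cutting-plane methods need $\tilde O(\lvert\mathcal A\rvert n^\beta)$ calls (Vaidya, 1996; see Narasimhan et al., 2022, for ellipsoid-based constrained classification). Our bound beats the first whenever $\beta>1/4$ or $\lvert\mathcal A\rvert\le n^{2\beta}$. It beats the second by a factor $\lvert\mathcal A\rvert^{1/2+\beta}$, and for smooth losses by at least $n^{\beta/2}$.

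We obtain this bound by expressing parity in dyadic coordinates, where constraint vectors have small $\ell_2$ norm and dual certificates have small $\ell_1$ norm. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) recently showed that convex optimization in this geometry admits the rate $\tilde O(1/T)$, and that phenomenon is due to them. We prove the primal–dual statement we need directly, by running the center-of-gravity method (Levin, 1965; see Basu & Oertel, 2017, for general measures) under a Laplace distribution. Our stopping rule is an accuracy certificate in the sense of Nemirovski et al. (2010).

**Scope.** Our results are theoretical and, like the theorem they improve, assume an exact oracle and return a randomized predictor. Our algorithm does more work between oracle calls than that of ADW.

## 2. Problem Formulation

We observe $n$ i.i.d. copies of $(X,A,Y)$, with features $X\in\mathcal X$, an attribute $A$ in a finite set $\mathcal A$, and a label $Y\in\mathcal Y\subseteq[0,1]$. The class $\mathcal F$ consists of functions $\mathcal X\to[0,1]$. The loss $\ell:\mathcal Y\times[0,1]\to[0,1]$ is 1-Lipschitz in its second argument. We call it *smooth* if its derivative in that argument is also $\kappa$-Lipschitz for a constant $\kappa$. The square and logistic losses used by ADW are smooth.

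We assume that every group appears in the sample, and we take the usual measurability conditions for granted. The worst-case Rademacher complexity of a class $\mathcal G$ is
$$R_k(\mathcal G)=\sup_{x_1,\dots,x_k}\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\sigma_ig(x_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs.

Points $x_1,\dots,x_d$ are *$t$-shattered* by $\mathcal G$ if there are levels $v_i$ such that, for every $\sigma\in\{\pm1\}^d$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-v_i)\ge t$ for all $i$. The largest such $d$ is $\mathrm{fat}_t(\mathcal G)$.

### 2.1 Fairness Definition

A randomized predictor $P$ draws a prediction $\hat Y\in[0,1]$ using only $X$ and independent randomness. Its loss is $\mathrm{loss}(P)=\mathbb E[\ell(Y,\hat Y)]$.

**Definition 1 (Disparity).** For $a\in\mathcal A$, let
$$\gamma_{a,z}(P)=\mathbb P[\hat Y\ge z\mid A=a]-\mathbb P[\hat Y\ge z],\qquad \mathrm{disp}_a(P)=\sup_{z\in[0,1]}|\gamma_{a,z}(P)|.$$

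### 2.2 Fair Regression

A distribution $Q\in\Delta(\mathcal F)$ predicts $f(X)$ with $f\sim Q$. Given slacks $\varepsilon_a\ge0$, our benchmark is the problem posed by ADW:
$$\min_{Q\in\Delta(\mathcal F)}\mathrm{loss}(Q)\quad\text{s.t.}\quad \mathrm{disp}_a(Q)\le\varepsilon_a\ \ \forall a\in\mathcal A.\tag{1}$$

## 3. Supervised Learning Oracle

Let $h_f(x,z)=\mathbf 1\{f(x)\ge z\}$ and $\mathcal H=\{h_f:f\in\mathcal F\}$. The *cost-sensitive (CS) oracle* receives finitely many triples $(x_i,z_i,C_i)$ and returns an $f\in\mathcal F$ minimizing $\sum_iC_ih_f(x_i,z_i)$.

Since $f(x)=\int_0^1h_f(x,z)\,dz$, we always have $R_n(\mathcal F)\le R_n(\mathcal H)$. The gap can be large.

**Example 1 (Kernel predictors).** Let $f_w(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of an infinite-dimensional Hilbert space. Then $R_n(\mathcal F)\le n^{-1/2}$. Any $d$ orthonormal vectors are $\frac1{2\sqrt d}$-shattered at level $1/2$, so $R_n(\mathcal H)\ge1/2$ for all $n$.

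## 4. Fair Regression under Statistical Parity

We first round predictions at random, then rewrite the resulting constraints in dyadic coordinates, and finally search for Lagrange multipliers by cutting planes. Proofs are in the appendices.

### 4.1 Randomized Discretization

Fix integers $N,m\ge1$. Let $\alpha=1/N$ and $\mathcal Z=\{\alpha,2\alpha,\dots,1\}$, and let $\lfloor\cdot\rfloor_\alpha$ round down to a multiple of $\alpha$. The *dithered version* $Q^\circ$ of $Q$ predicts
$$\lfloor f(X)+\alpha U\rfloor_\alpha,\qquad f\sim Q,\quad U\sim\mathrm{Unif}\{0,\tfrac1m,\dots,\tfrac{m-1}m\},$$
with $U$ drawn independently. The choice $m=1$ gives the rounding of ADW.

A score $u$ is rounded to at least $z\in\mathcal Z$ with probability
$$\varphi_z(u)=\frac1m\sum_{j=0}^{m-1}\mathbf 1\{u\ge z-j\alpha/m\}.\tag{2}$$
This staircase approximates the ramp $\psi_z(u)=\min\{1,\max\{0,1+(u-z)/\alpha\}\}$.

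Let $\ell^\circ(y,u)=\mathbb E_U\,\ell(y,\lfloor u+\alpha U\rfloor_\alpha)$. Let $\ell_\alpha(y,\cdot)$ be the piecewise linear interpolation of $\ell(y,\cdot)$ on $\{0\}\cup\mathcal Z$, and put $\Delta_\alpha=\sup(\ell_\alpha-\ell)$.

We treat the whole population as an extra group $0$. Thus $\mathcal A_+=\mathcal A\cup\{0\}$, $n_0=n$, and conditioning on "$A=0$" means not conditioning. For $a\in\mathcal A_+$ and $z\in\mathcal Z$, define
$$S_{a,z}(f)=\mathbb E[\varphi_z(f(X))\mid A=a].$$
Functions of $f$ are extended to distributions $Q$ by averaging.

**Lemma 1.**

1. For all $Q$ and $a\in\mathcal A$, $\ \mathrm{disp}_a(Q^\circ)=\max_{z\in\mathcal Z}|S_{a,z}(Q)-S_{0,z}(Q)|\le\mathrm{disp}_a(Q)$.
2. We have $|\ell^\circ-\ell_\alpha|\le\alpha/m$ and $\Delta_\alpha\le\alpha/2$. For smooth losses, $\Delta_\alpha\le\kappa\alpha^2/8$.
3. For all $z\in\mathcal Z$ and $k\ge1$,
$$R_k(\varphi_z\circ\mathcal F)\le\min\{R_k(\mathcal H),\,R_k(\psi_z\circ\mathcal F)+1/m\},\qquad R_k(\psi_z\circ\mathcal F)\le2NR_k(\mathcal F).$$
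4. If $\mathrm{fat}_t(\mathcal F)=O(t^{-q})$ with $0\le q<2$, then $R_k(\psi_z\circ\mathcal F)=O(\sqrt{N^q/k})$.

Part 1 lets us smooth the constraints without changing the benchmark: every feasible point of (1) still meets the constraints after dithering.

### 4.2 Reduction to Cost-sensitive Classification

Let $\widehat S$ be the empirical version of $S$, and let $\widehat{\mathrm{cost}}(f)=\frac1n\sum_i\ell^\circ(Y_i,f(X_i))$. Call $y\in[0,1]^{\mathcal A_+\times\mathcal Z}$ a *profile* if each $y_{a,z}$ is nonincreasing in $z$. Every $\widehat S(Q)$ is a profile.

Given slacks $\hat\varepsilon_a\ge0$, let $\mathcal K$ be the polytope of profiles with $|y_{a,z}-y_{0,z}|\le\hat\varepsilon_a$ for all $a\in\mathcal A$ and $z\in\mathcal Z$. The empirical problem is
$$\min_{Q\in\Delta(\mathcal F)}\widehat{\mathrm{cost}}(Q)\quad\text{s.t.}\quad\widehat S(Q)\in\mathcal K.\tag{3}$$

We solve it up to a tolerance $\theta\in(0,1]$ in the objective and a separate tolerance $\nu_a\in(0,1]$ for each $a\in\mathcal A_+$. Small groups can then be handled less precisely than large ones. Put
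$$L=\lceil\log_2N\rceil+1,\qquad\Gamma=\Big(2L^3\sum_{a\in\mathcal A_+}\nu_a^{-2}\Big)^{1/2}.$$

**Lemma 2.** There is an explicit linear map $M:\mathbb R^{\mathcal A_+\times\mathcal Z}\to\mathbb R^D$, with $D\le4N|\mathcal A_+|$, such that:

1. $\|Mv\|_\infty\le1$ implies $|v_{a,z}|\le\nu_a$ for all $a,z$;
2. $\|M(y-y')\|_2\le\Gamma$ for any two profiles $y,y'$;
3. for any $\mu\in\mathbb R$ and $\lambda\in\mathbb R^D$, one CS call on $nNm$ triples minimizes $\mu\,\widehat{\mathrm{cost}}(f)+\langle\lambda,M\widehat S(f)\rangle$ over $\mathcal F$.

Note that $\Gamma$ depends on the grid size only through $\log N$.

### 4.3 Algorithm and Generalization Bounds

Let $\pi$ be the distribution on $(0,\infty)\times\mathbb R^D$ with density
$$\theta\,2^{-D}\exp(-\theta\mu-\|\lambda\|_1).$$
For a convex set $V$ with $\pi(V)>0$, call a point of $V$ *central* if every closed halfspace $B$ containing it has $\pi(V\cap B)\ge\pi(V)/4$.

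Under a log-concave density, every halfspace containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12). Hence the mean of $\pi(\cdot\mid V)$ is central.

> **Algorithm 1. Dithered fair regression**
>
> Input: the sample, $N$, $m$, slacks $\hat\varepsilon_a$, tolerances $\nu_a$ and $\theta$.
>
> Set $V_0=(0,\infty)\times\mathbb R^D$. For $t=1,2,\dots$:
>
> 1. Choose a central point $(\mu_t,\lambda_t)$ of $V_{t-1}$.
> 2. Use the oracle to find $f_t\in\arg\min_{f}\ \mu_t\widehat{\mathrm{cost}}(f)+\langle\lambda_t,M\widehat S(f)\rangle$.
> 3. Find $y_t\in\arg\max_{y\in\mathcal K}\langle\lambda_t,My\rangle$.
> 4. Set $w_t=M(\widehat S(f_t)-y_t)$ and $c_t=-\langle\lambda_t,w_t\rangle/\mu_t$. If $c_t<-1$, return *null*.
> 5. If some probability vector $(q_s)_{s\le t}$ has $\sum_sq_sc_s\le\theta$ and $\|\sum_sq_sw_s\|_\infty\le1$, return the mixture $\widehat Q$ with weight $q_s$ on $f_s$.
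> 6. Set $V_t=\{(\mu,\lambda)\in V_{t-1}:\mu c_t+\langle\lambda,w_t\rangle>0\}$.

Predictions are made with $\widehat Q^\circ$.

**Theorem 1.** Algorithm 1 stops after
$$O\big(\ln(2/\theta)+\min\{\Gamma\ln(2\Gamma),\ D\ln(2\Gamma D)\}\big)$$
oracle calls. If (3) has a feasible point $Q$, then the output $\widehat Q$ is not null, and for all $a\in\mathcal A$ and $z\in\mathcal Z$,
$$\widehat{\mathrm{cost}}(\widehat Q)\le\widehat{\mathrm{cost}}(Q)+\theta,\qquad|\widehat S_{a,z}(\widehat Q)-\widehat S_{0,z}(\widehat Q)|\le\hat\varepsilon_a+\nu_a+\nu_0.$$

We set the slacks and tolerances at the level of the sampling error.

**Assumption 1.** A nonincreasing sequence $(r_k)$ is known with $R_k(\varphi_z\circ\mathcal F)\le r_k$ for all $k$ and $z\in\mathcal Z$. For a given $\delta\in(0,1)$, the parameters are
$$e_a=2r_{n_a}+\sqrt{\frac{\ln(2N|\mathcal A_+|/\delta)}{2n_a}},\qquad\hat\varepsilon_a=\varepsilon_a+2e_a,\qquad\nu_a=\min\{1,e_a\},\qquad\theta=n^{-1/2}.$$

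Below, $\tilde O$ hides powers of the logarithms of $n$, $N$, $|\mathcal A|$ and $1/\delta$.

**Theorem 2 (Main theorem).** Under Assumption 1, Algorithm 1 makes
$$\tilde O\Big(\min\Big\{\Big(\sum_{a\in\mathcal A_+}\nu_a^{-2}\Big)^{1/2},\ |\mathcal A|N\Big\}\Big)\le\tilde O(\sqrt n)$$
oracle calls. Let $Q^\star$ be feasible in (1). With probability at least $1-\delta$, the output is not null and
$$\begin{aligned}\mathrm{loss}(\widehat Q^\circ)&\le\mathrm{loss}(Q^\star)+\Delta_\alpha+\frac{3\alpha}m+8R_n(\mathcal F)+O\Big(\sqrt{\ln(2/\delta)/n}\Big),\\ \mathrm{disp}_a(\widehat Q^\circ)&\le\varepsilon_a+6e_a\qquad\text{for all }a\in\mathcal A.\end{aligned}$$

In the two corollaries, $p=1$ in general and $p=2$ if the loss is smooth. The loss and disparity bounds hold with probability at least $1-\delta$. The first corollary has the hypothesis and the statistical conclusion of Theorem 2 of ADW.

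**Corollary 1.** Suppose $R_k(\mathcal H)\le Ck^{-\beta}$ for all $k$, with $0<\beta\le1/2$. Take $N=\lceil n^{\beta/p}\rceil$ and $m=N^{p-1}$. Then
$$\mathrm{loss}(\widehat Q^\circ)\le\mathrm{loss}(Q^\star)+\tilde O(n^{-\beta}),\qquad\mathrm{disp}_a(\widehat Q^\circ)\le\varepsilon_a+\tilde O(n_a^{-\beta}).$$
The algorithm makes $\tilde O(\min\{|\mathcal A|^{1/2-\beta}n^\beta,\ |\mathcal A|n^{\beta/p}\})$ calls, each on $O(n^{1+\beta})$ triples.

For least-squares or logistic regression with two groups and $\beta=1/2$, the number of calls falls from $\tilde O(n^2)$ to $\tilde O(n^{1/4})$. Each call has the same order of size as in ADW.

**Corollary 2.** Suppose only that $R_k(\mathcal F)\le Ck^{-\omega}$ for all $k$, with $0<\omega\le1/2$. Take any $N$ and $m=\lceil\sqrt n\rceil$. Then
$$\mathrm{loss}(\widehat Q^\circ)\le\mathrm{loss}(Q^\star)+O(\alpha^p)+\tilde O(n^{-\omega}),\qquad\mathrm{disp}_a(\widehat Q^\circ)\le\varepsilon_a+\tilde O(n_a^{-\omega}/\alpha).$$
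If every $n_a=\Omega(n)$, the choice $N=\lceil n^{\omega/(p+1)}\rceil$ makes both excess terms $\tilde O(n^{-p\omega/(p+1)})$.

If also $\mathrm{fat}_t(\mathcal F)=O(t^{-q})$ with $0\le q<2$, the excess disparity can be made $\tilde O(\sqrt{\alpha^{-q}/n_a})$.

For least squares over the kernel class of Example 1, this gives the rate $\tilde O(n^{-1/3})$.

### 4.4 Implementation of Algorithm 1

Steps 3 and 5 are explicit linear programs. Step 1 uses no oracle calls and does not require an exact mean. A one-dimensional log-concave density with unit variance is at most 1 (Lovász & Vempala, 2007, Lemma 5.5), and $1/e-1/10>1/4$. So any point of $V$ within Mahalanobis distance $1/10$ of the mean of $\pi(\cdot\mid V)$ is central.

By Markov's inequality, an average of $\lceil100(D+1)/\delta'\rceil$ independent draws from $\pi(\cdot\mid V)$ has this property with probability at least $1-\delta'$. Step 1 therefore reduces to log-concave sampling, as in Bertsimas and Vempala (2004).

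## 5. Lower Bounds

Corollary 2 is slower than the unconstrained rate $n^{-\omega}$. We now show that this is inherent in the problem.

Take $\mathcal A=\{\pm1\}$, $\mathcal Y=[0,1]$ and $\ell(y,u)=|y-u|^p/p$ with $p\in\{1,2\}$. A *learner* is any randomized map from samples of size $n$ to randomized predictors $\widehat P$. It has unlimited computation, and its output need not be related to $\mathcal F$.

Call $(\alpha,\zeta)$ *hard for $\mathcal F$* if for every learner there are a distribution with $\mathbb P[A=1]=1/2$ and a $Q^\star\in\Delta(\mathcal F)$ with zero disparity such that, with probability at least $1/2$,
$$\mathrm{loss}(\widehat P)\ge\mathrm{loss}(Q^\star)+\alpha^p/32\qquad\text{or}\qquad\mathrm{disp}_1(\widehat P)\ge\zeta.$$

**Theorem 3.** There are absolute constants $c,C,d_0>0$ with the following properties.

1. For each $\omega\in(0,1/2]$ there is a class $\mathcal F_\omega$ of affine predictors, with $R_k(\mathcal F_\omega)\le Ck^{-\omega}$ for all $k$, for which $(\alpha,\,cn^{-\omega}/\alpha)$ is hard whenever $n^{-\omega}\le\alpha\le1/4$.
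2. Let $\mathcal F$ be any convex class closed under $f\mapsto1-f$. If $d=\min\{n,\mathrm{fat}_\alpha(\mathcal F)\}\ge d_0$, then $(\alpha,\,c\sqrt{d/n})$ is hard for $\mathcal F$.

Setting $\alpha=n^{-\omega/(p+1)}$ in part 1 shows that the exponent $p\omega/(p+1)$ is optimal. Part 2 shows that the tradeoff in Corollary 2 is also tight for Example 1, and for every convex symmetric class with $\mathrm{fat}_t=\Theta(t^{-q})$ and $0<q<2$. In these hard distributions, the attribute is not included among the features.

We turn to oracle calls. A reduction that returns a mixture of oracle responses, rounded or not, makes at least as many calls as the mixture has components.

**Theorem 4.** Let $|\mathcal A|\ge3$, $N\ge4$ and $0<\nu\le1/(2\sqrt{|\mathcal A|})$. Let $X=A$, with every group having positive probability. There is a finite class of $(\{0\}\cup\mathcal Z)$-valued predictors such that some mixture has zero disparity, but every mixture with $\max_a\mathrm{disp}_a\le\nu$ has
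$$\Omega\big(\min\{\sqrt{|\mathcal A|}/\nu,\ |\mathcal A|N\}\big)$$
components.

Rounding and dithering leave these predictors unchanged. Thus, for equal tolerances, both terms of the minimum in Theorem 1 are tight up to logarithms among such reductions. We do not claim an oracle lower bound for other kinds of output.

## A. Proof of Lemma 1

**Part 1.** Dithered predictions lie in $\{0\}\cup\mathcal Z$, so only thresholds in $\mathcal Z$ matter. For such $z$, Eq. (2) gives
$$\gamma_{a,z}(Q^\circ)=S_{a,z}(Q)-S_{0,z}(Q)=\frac1m\sum_{j=0}^{m-1}\gamma_{a,z-j\alpha/m}(Q).$$
Each summand is at most $\mathrm{disp}_a(Q)$ in absolute value.

**Part 2.** Let $u'=\lfloor u\rfloor_{\alpha/m}$. Counting the terms in (2) shows that $\varphi_z(u)=\psi_z(u')$. By telescoping,
$$\ell^\circ(y,u)=\ell(y,0)+\sum_{z\in\mathcal Z}\big(\ell(y,z)-\ell(y,z-\alpha)\big)\varphi_z(u).\tag{4}$$
The same expression with $\psi_z$ in place of $\varphi_z$ equals $\ell_\alpha(y,u)$. Hence $\ell^\circ(y,u)=\ell_\alpha(y,u')$. The first claim follows because $\ell_\alpha(y,\cdot)$ is 1-Lipschitz.

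Next write $u=z+s\alpha$ with $z$ a grid point and $s\in[0,1]$. Then $\ell_\alpha(y,u)=\mathbb E\,\ell(y,W)$, where $W\in\{z,z+\alpha\}$ has mean $u$. We have
$$\mathbb E|W-u|=2s(1-s)\alpha\le\alpha/2,\qquad\mathbb E(W-u)^2\le\alpha^2/4.$$
The Lipschitz property gives $\Delta_\alpha\le\alpha/2$. In the smooth case, the linear term of the Taylor expansion at $u$ has mean zero, which gives $\Delta_\alpha\le\kappa\alpha^2/8$.

**Part 3.** By (2), $\varphi_z\circ f$ is an average of the functions $h_f(\cdot,z')$ over fixed thresholds $z'$. The triangle inequality gives the bound $R_k(\mathcal H)$. The second bound follows from $|\varphi_z-\psi_z|\le1/m$.

For the last bound we use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12): applying $K$-Lipschitz maps that vanish at zero to each coordinate increases a Rademacher average by a factor of at most $2K$. Here $\psi_z$ is $N$-Lipschitz and $\psi_z(0)=0$.

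**Part 4.** A set $t$-shattered by $\psi_z\circ\mathcal F$ at levels $v_i$ is $\alpha t$-shattered by $\mathcal F$ at levels $z-\alpha+\alpha v_i$. So $\mathrm{fat}_t(\psi_z\circ\mathcal F)=O(N^qt^{-q})$.

For a class bounded by 1, the $L_2$ metric entropy at scale $t<1$, under any probability measure, is $O(\mathrm{fat}_{ct}\ln(2/t))$ for an absolute $c>0$ (Mendelson & Vershynin, 2003, Theorem 1). Dudley's entropy integral now gives
$$R_k(\psi_z\circ\mathcal F)=O\Big(k^{-1/2}\Big(1+\int_0^1\sqrt{N^qt^{-q}\ln(2/t)}\,dt\Big)\Big)=O(\sqrt{N^q/k}).\qquad\blacksquare$$

## B. Proof of Lemma 2

For each level $l=0,\dots,L-1$, partition $\{1,\dots,N\}$ into consecutive blocks of length $2^l$, the last one possibly shorter. There are at most $2N+L\le4N$ blocks over all levels. With the convention $v_{a,(N+1)\alpha}=0$, define for each $a\in\mathcal A_+$ and each block $I$
$$(Mv)_{a,I}=\frac L{\nu_a}\sum_{j\in I}\big(v_{a,j\alpha}-v_{a,(j+1)\alpha}\big).$$

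**Part 1.** The binary expansion of the length of $\{j,\dots,2^{L-1}\}$ splits that set into at most $L$ dyadic intervals. Intersecting with $\{1,\dots,N\}$ splits $\{j,\dots,N\}$ into at most $L$ blocks. By telescoping, $v_{a,j\alpha}$ is $\nu_a/L$ times a sum of at most $L$ coordinates of $Mv$.

**Part 2.** Fix a group and a level. The block sums of the increments of $y$ form a nonnegative vector $b$ with $\|b\|_1\le1$. The same holds for the vector $b'$ obtained from $y'$. Therefore $\|b-b'\|_2^2\le\|b\|_2^2+\|b'\|_2^2\le2$. Multiplying by $L^2/\nu_a^2$ and summing over levels and groups gives $\Gamma^2$.

**Part 3.** Let $\xi=M^\top\lambda$. For each $i\le n$, $z\in\mathcal Z$ and $0\le j<m$, give the pair $(X_i,z-j\alpha/m)$ the cost
$$\frac1m\Big[\frac\mu n\big(\ell(Y_i,z)-\ell(Y_i,z-\alpha)\big)+\frac{\xi_{0,z}}n+\frac{\xi_{A_i,z}}{n_{A_i}}\Big].$$
By (2) and (4), the CS objective equals the desired objective up to a term independent of $f$. $\blacksquare$

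## C. Iteration Complexity of Algorithm 1

This appendix proves Theorem 1.

**Correctness.** Let $Q$ be feasible in (3). By the choices of $f_t$ and $y_t$,
$$\mu_t\widehat{\mathrm{cost}}(f_t)+\langle\lambda_t,M\widehat S(f_t)\rangle\le\mu_t\widehat{\mathrm{cost}}(Q)+\langle\lambda_t,M\widehat S(Q)\rangle\le\mu_t\widehat{\mathrm{cost}}(Q)+\langle\lambda_t,My_t\rangle.$$
Dividing by $\mu_t>0$ yields
$$\widehat{\mathrm{cost}}(f_t)-\widehat{\mathrm{cost}}(Q)\le c_t.\tag{5}$$
In particular $c_t\ge-1$, so the algorithm does not return null.

When it stops in Step 5, averaging (5) with weights $q_s$ gives the cost bound. Moreover, $\bar y=\sum_sq_sy_s$ lies in $\mathcal K$, and $\|M(\widehat S(\widehat Q)-\bar y)\|_\infty\le1$. Lemma 2(1) gives $|\widehat S_{a,z}(\widehat Q)-\bar y_{a,z}|\le\nu_a$ for all $a\in\mathcal A_+$, which implies the constraint bound.

**An upper bound on the remaining mass.** Suppose that $T$ iterations finish without returning. For all $s\le T$ we then have $c_s\ge-1$ and, by Lemma 2(2), $\|w_s\|_2\le\Gamma$. Also $w_s\ne0$, since otherwise $c_s=0$ and Step 5 would succeed. Step 6 thus removes a closed halfspace containing a central point, so
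$$\pi(V_T)\le(3/4)^T.\tag{6}$$

**A lower bound on the remaining mass.** Let $\mathcal B=\{(\mu,\lambda):\mu\ge0,\ \theta\mu+\|\lambda\|_1\le1\}$. Since Step 5 failed, every probability vector $q$ satisfies
$$\max_{(\mu,\lambda)\in\mathcal B}\sum_sq_s\big(\mu c_s+\langle\lambda,w_s\rangle\big)=\max\Big\{\frac1\theta\sum_sq_sc_s,\ \Big\|\sum_sq_sw_s\Big\|_\infty\Big\}>1.$$
By compactness and the minimax theorem, some $(\mu^*,\lambda^*)\in\mathcal B$ has $\mu^*c_s+\langle\lambda^*,w_s\rangle>1$ for all $s\le T$.

For $K\ge0$, let
$$E_K=\{(\mu,\lambda):0<\mu\le1,\ \langle\lambda,w_s\rangle\ge-K\ \text{ for all }s\le T\}.$$
On $E_K$ we have $\mu c_s+\langle\lambda,w_s\rangle\ge-(K+1)$. Hence the translate $E_K+(K+1)(\mu^*,\lambda^*)$ is contained in $V_T$. Because $(\mu^*,\lambda^*)\in\mathcal B$, this translation lowers the density of $\pi$ by a factor of at most $e^{K+1}$. Therefore
$$\pi(V_T)\ge e^{-K-1}\pi(E_K).\tag{7}$$

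Under $\pi$, the coordinates are independent, and $\pi(\mu\le1)=1-e^{-\theta}\ge\theta/2$. The vectors $w_s$ are fixed when we compute $\pi(E_K)$. We use two values of $K$.

*First choice.* A standard Laplace variable has moment generating function $1/(1-u^2)\le e^{2u^2}$ for $|u|\le1/2$. So
$$\mathbb E_\pi\exp\big(-\langle\lambda,w_s\rangle/(2\Gamma)\big)\le e^{1/2}<2.$$
Take $K=2\Gamma\ln(4T)$. By Markov's inequality, each constraint $\langle\lambda,w_s\rangle\ge-K$ fails with probability at most $1/(2T)$. Thus $\pi(E_K)\ge\theta/4$. In particular $\pi(V_T)>0$, so by induction Step 1 is always well defined.

Combining (6) and (7),
$$T\ln(4/3)\le1+2\Gamma\ln(4T)+\ln(4/\theta).$$
Since $b\ln(4T)\le T/2+b\ln(8b)$ for every $b>0$, and $\Gamma\ge1$, we obtain $T=O(\Gamma\ln(2\Gamma)+\ln(2/\theta))$.

*Second choice.* Take $K=1$. All the constraints on $\lambda$ hold if $\|\lambda\|_\infty\le1/(\Gamma\sqrt D)$. Hence $\pi(E_1)\ge(\theta/2)(2\Gamma\sqrt D)^{-D}$. Now (6) and (7) give $T=O(D\ln(2\Gamma D)+\ln(2/\theta))$. $\blacksquare$

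## D. Proof of Theorem 2 and Its Corollaries

**Oracle calls.** The first bound is Theorem 1. For the second, the definition of $e_a$ gives $\nu_a^{-2}\le2n_a$, and $\sum_{a\in\mathcal A_+}n_a=2n$.

**Deviations of the constraints and the loss.** Symmetrization and McDiarmid's inequality give the following standard bound. For a $[0,1]$-valued class $\mathcal G$ and $k$ i.i.d. draws, with probability at least $1-\delta'$,
$$\sup_{g\in\mathcal G}|\widehat{\mathbb E}g-\mathbb Eg|\le2R_k(\mathcal G)+\sqrt{\ln(1/\delta')/(2k)}.\tag{8}$$

Apply (8) to $\varphi_z\circ\mathcal F$ for each $a\in\mathcal A_+$ and $z\in\mathcal Z$, conditioning on $A_1,\dots,A_n$ when $a\ne0$. With probability at least $1-\delta/2$,
$$|\widehat S_{a,z}(Q)-S_{a,z}(Q)|\le e_a\quad\text{for all }a\in\mathcal A_+,\ z\in\mathcal Z,\ Q\in\Delta(\mathcal F).\tag{9}$$

Let $\mathrm{loss}_\alpha$ and $\widehat{\mathrm{loss}}_\alpha$ be the population and empirical risks under $\ell_\alpha$. Subtracting $\ell_\alpha(y,0)$ and using contraction shows that this loss class has complexity at most $2R_n(\mathcal F)+n^{-1/2}$. So with probability at least $1-\delta/2$, for all $Q$,
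$$|\widehat{\mathrm{loss}}_\alpha(Q)-\mathrm{loss}_\alpha(Q)|\le b:=4R_n(\mathcal F)+\frac2{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{10}$$

**Combining the bounds.** Assume (9) and (10), and note that $e_0\le e_a$. By Lemma 1(1) and (9), $\widehat S(Q^\star)\in\mathcal K$, so Theorem 1 applies with $Q=Q^\star$. Using Lemma 1(1) and (9) again,
$$\mathrm{disp}_a(\widehat Q^\circ)\le\hat\varepsilon_a+\nu_a+\nu_0+e_a+e_0\le\varepsilon_a+6e_a.$$
By Lemma 1(2), (10) and Theorem 1,
$$\begin{aligned}\mathrm{loss}(\widehat Q^\circ)&\le\widehat{\mathrm{cost}}(\widehat Q)+b+2\alpha/m\\&\le\widehat{\mathrm{cost}}(Q^\star)+\theta+b+2\alpha/m\\&\le\mathrm{loss}_\alpha(Q^\star)+\theta+2b+3\alpha/m.\end{aligned}$$
Finally, $\mathrm{loss}_\alpha(Q^\star)\le\mathrm{loss}(Q^\star)+\Delta_\alpha$. This proves Theorem 2.

**Corollary 1.** Lemma 1(3) permits $r_k=Ck^{-\beta}$. We have $\Delta_\alpha+3\alpha/m=O(N^{-p})=O(n^{-\beta})$, $R_n(\mathcal F)\le R_n(\mathcal H)$, and $nNm=O(n^{1+\beta})$. Also $\nu_a^{-2}=O(n_a^{2\beta})$, and concavity gives $\sum_{a\in\mathcal A_+}n_a^{2\beta}\le2|\mathcal A|^{1-2\beta}n^{2\beta}$.

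**Corollary 2.** Take $r_k=2CNk^{-\omega}+1/m$, as permitted by Lemma 1(3). For the last claim, take $r_k=O(\sqrt{N^q/k})+1/m$, as permitted by Lemma 1(3) and (4). $\blacksquare$

## E. Proof of Theorem 3

Both parts use one construction. Accurate prediction at two *anchor* points creates a small disparity. The benchmark cancels it cheaply by exploiting a pattern $\chi$ in the rest of the population. A learner that cannot find $\chi$ must give up either accuracy or parity.

For a randomized predictor $P$, write $P_z(x)=\mathbb P[\hat Y\ge z\mid X=x]$.

**Lemma 3.** Fix an integer $J\ge1$ and $b\in(0,1]$. Put $\tau=\alpha/J$, $\eta=b/(63J)$, and $u_j=-\alpha+(2j-1)\tau$ for $1\le j\le J$. Let $x_+\ne x_-$ be points, let $G$ be a distribution on the remaining points, and let $\chi$ be a $\{\pm1\}$-valued function with $\mathbb E_G\chi=0$. Suppose $\mathcal F$ contains $f_0,\dots,f_J$ such that, for $j\ge1$ and $G$-almost all $x$,
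$$f_0(x_\pm)=\tfrac12\pm\alpha,\quad f_0(x)=\tfrac12,\qquad f_j(x_\pm)=\tfrac12+u_j,\quad f_j(x)=\tfrac12+u_j-\tau\chi(x).$$
Let $X$ equal each anchor $x_\pm$ with probability $1/4$, and otherwise be drawn from $G$. Let $Y=f_0(X)$, $\ \mathbb E[A\mid X=x_\pm]=\pm\eta$, and $\mathbb E[A\mid X=x]=b\chi(x)$ elsewhere.

Then $\mathbb P[A=1]=1/2$, and there is a $Q^\star\in\Delta(\mathcal F)$ with zero disparity such that every $P$ satisfying
$$|\mathbb E_G[\chi P_{1/2}]|\le\frac1{504J}\tag{11}$$
has $\mathrm{loss}(P)\ge\mathrm{loss}(Q^\star)+\alpha^p/32$ or $\mathrm{disp}_1(P)\ge b/(1008J)$.

*Proof.* We have $\mathbb EA=0$. Therefore $\gamma_{-1,z}=-\gamma_{1,z}$, and
$$\gamma_{1,z}(P)=\mathbb E[AP_z(X)]=\frac\eta4\big(P_z(x_+)-P_z(x_-)\big)+\frac b2\,\mathbb E_G[\chi P_z].\tag{12}$$
In particular,
$$\gamma_{1,z}(f_0)=\frac\eta4\mathbf 1\{z-\tfrac12\in(-\alpha,\alpha]\},\qquad\gamma_{1,z}(f_j)=-\frac b4\mathbf 1\{z-\tfrac12\in(u_j-\tau,u_j+\tau]\}.$$
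The $J$ intervals $(u_j-\tau,u_j+\tau]$ partition $(-\alpha,\alpha]$.

Let $Q^\star$ put weight $63/64$ on $f_0$ and weight $1/(64J)$ on each other $f_j$. Since $63\eta=b/J$, its disparity is zero. The function $f_0$ has zero loss, and all predictions and labels lie within $\alpha$ of $1/2$. Hence
$$\mathrm{loss}(Q^\star)\le\frac{(2\alpha)^p}{64p}\le\frac{\alpha^p}{16p}.$$

Let $g=P_{1/2}(x_+)-P_{1/2}(x_-)$. Predicting below $1/2$ at $x_+$, or at least $1/2$ at $x_-$, costs at least $\alpha^p/p$. Thus $\mathrm{loss}(P)\ge(1-g)\alpha^p/(4p)$.

If $g\le1/2$, the excess loss is at least $\alpha^p/(16p)\ge\alpha^p/32$. If $g>1/2$, then (11) and (12) give $\gamma_{1,1/2}(P)\ge\eta/8-\eta/16=b/(1008J)$. $\blacksquare$

In each part we draw a pattern $\chi_s$ at random and show that the learner's output satisfies (11) with probability at least $1/2$. The same then holds for some fixed $s$.

### E.1 Part 1

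**The class.** Put $l_i=\log_2(i+1)$. Let $\mathcal X$ consist of the sequences $(x_i)_{i\ge1}$ with $|x_i|\le l_i^{-\omega}$, and let
$$\mathcal F_\omega=\Big\{x\mapsto\tfrac12+\tfrac12\Big(w_0+\sum_{i\ge1}w_ix_i\Big):\ \sum_{i\ge0}|w_i|\le1\Big\}.$$

Given points $x^{(1)},\dots,x^{(k)}$, set $Z_i=k^{-1}\sum_j\sigma_jx_i^{(j)}$. The Rademacher average of $\mathcal F_\omega$ on these points is at most $k^{-1/2}+\mathbb E\sup_i|Z_i|$.

If $l_i\ge k$, then $|Z_i|\le k^{-\omega}$. If $l_i<k$, Hoeffding's inequality and $\omega\le1/2$ give
$$\mathbb P[|Z_i|>uk^{-\omega}]\le2\exp(-u^2k^{1-2\omega}l_i^{2\omega}/2)\le2e^{-u^2l_i/2}\le2(i+1)^{-u^2/2}.$$
Summing over $i$ and integrating over $u\ge2$ proves $R_k(\mathcal F_\omega)\le Ck^{-\omega}$.

**The distributions.** Let $t=(30n)^{-\omega}$ and $I=\{2,\dots,2^{30n}-1\}$. Under $G$, the coordinates in $I$ are independent and uniform on $\{\pm t\}$, and all other coordinates are zero. Take
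$$x_\pm=(\pm1,0,0,\dots),\qquad b=1,\qquad J=\lceil4\alpha/t\rceil,\qquad\chi_s(x)=x_s/t,$$
with $s$ uniform on $I$.

The function $f_0$ has the single nonzero weight $w_1=2\alpha$. The function $f_j$ has weights $w_0=2u_j$ and $w_s=-2\tau/t$. These functions belong to $\mathcal F_\omega$ because $\alpha\le1/4$ and $\tau\le t/4$.

**The learner cannot find the pattern.** The functions $\chi_s$ are orthonormal in $L_2(G)$. By Bessel's inequality, a fixed predictor violates (11) for at most $(504J)^2$ values of $s$. Since $J\le2/t$ and $t^{-2}\le30n$, this number is below $2^{25}n$.

Condition on $X_1,\dots,X_n$ and on the learner's random bits, all of which are independent of $s$. The labels are then determined. There are $2^n$ possible attribute sequences, and so at most $2^n$ possible outputs. The probability that the output violates (11) is therefore at most
$$\frac{2^n\cdot2^{25}n}{2^{30n}-2}<\frac12.$$
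Finally, $\alpha n^\omega\ge1$ implies $J\le4\sqrt{30}\,\alpha n^\omega+1\le23\alpha n^\omega$. Lemma 3 gives the claim.

### E.2 Part 2

**The class contains a cube.** Take $d$ points that are $\alpha$-shattered, and let $g_\sigma\in\mathcal F$ realize the sign pattern $\sigma$. The function $\bar g_\sigma=(g_\sigma+1-g_{-\sigma})/2$ lies in $\mathcal F$ and satisfies $\sigma_i(\bar g_\sigma(x_i)-1/2)\ge\alpha$.

The convex hull of the vectors $(\bar g_\sigma(x_i)-1/2)_{i\le d}$ thus has support function at least $\alpha\|\cdot\|_1$, so it contains $[-\alpha,\alpha]^d$. Hence $\mathcal F$ realizes every assignment of values in $[1/2-\alpha,1/2+\alpha]$ to these points.

**The distributions.** Use two of the points as anchors, and form $k=\lfloor(d-2)/2\rfloor$ pairs $(x_{j,+},x_{j,-})$ from the rest. Let $G$ be uniform on the paired points. For $s$ uniform on $\{\pm1\}^k$, set $\chi_s(x_{j,\pm})=\pm s_j$. Take $J=1$ and $b=10^{-3}\sqrt{k/n}$. The cube supplies the functions required by Lemma 3.

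**The learner cannot find the pattern.** Let $E$ be the event that the output violates (11). We have
$$\mathbb E_G[\chi_s\widehat P_{1/2}]=\frac1{2k}\sum_{j=1}^ks_j\big(\widehat P_{1/2}(x_{j,+})-\widehat P_{1/2}(x_{j,-})\big).$$

Let $\mathbb P_0$ be the experiment in which $A$ is instead a uniform sign on all paired points, with the anchors unchanged. Under $\mathbb P_0$, the output is independent of $s$. Hoeffding's inequality then gives $\mathbb P_0[E]\le2\exp(-2k/504^2)$.

The Kullback–Leibler divergence of the true experiment from $\mathbb P_0$ is at most $nb^2=10^{-6}k$. By data processing, it is at least $\mathbb P[E]\ln(1/\mathbb P_0[E])-\ln2$. For $k$ above an absolute constant, it follows that
$$\mathbb P[E]\le\frac{10^{-6}k+\ln2}{2k/504^2-\ln2}\le\frac12.$$
Lemma 3 gives the claim, since $b/1008=\Omega(\sqrt{d/n})$. $\blacksquare$

## F. Proof of Theorem 4

Let $k\ge2$ be the largest power of two with $2k-1\le|\mathcal A|$, and let
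$$J=\min\{\lfloor N/2\rfloor,\ \lfloor1/(\nu\sqrt k)\rfloor\}\ge2.$$
Let $H$ be a $k\times k$ Hadamard matrix whose first column is all ones. Name $2k-2$ of the groups $(i,\pm)$ for $2\le i\le k$, and name one more group $\star$. Any remaining groups receive the same predictions as $\star$.

For $0\le j<J$ and $1\le r\le k$, define
$$f_{j,r}(i,\pm)=\alpha\Big(2j+\frac{1\pm H_{ri}}2\Big),\qquad f_{j,r}(\star)=f_{(j+1)\bmod J,\,r}(2,+).$$
Every column of $H$ other than the first sums to zero. So under the uniform mixture, each group's prediction is uniform on $\{0,\alpha,\dots,(2J-1)\alpha\}$, and the disparity is zero.

Now let $(q_{j,r})$ be a mixture with disparity at most $\nu$, and write $q_j=\sum_rq_{j,r}$. At each threshold, the tail probabilities of any two groups differ by at most $2\nu$.

Comparing $\star$ with $(2,+)$ at the threshold $2j\alpha$ gives $|q_{j-1}-q_{J-1}|\le2\nu$ for $1\le j<J$. Hence $\max_jq_j\le1/J+4\nu\le5/J$.

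Comparing $(i,+)$ with $(i,-)$ at the threshold $(2j+1)\alpha$ gives $|\sum_rq_{j,r}H_{ri}|\le2\nu$ for all $j$ and $i\ge2$. Since $HH^\top$ is $k$ times the identity,
$$k\sum_{j,r}q_{j,r}^2=\sum_j\Big[q_j^2+\sum_{i\ge2}\Big(\sum_rq_{j,r}H_{ri}\Big)^2\Big]\le\frac5J+4k\nu^2J\le\frac9J.$$
By Cauchy–Schwarz, the mixture has at least $1/\sum_{j,r}q_{j,r}^2\ge kJ/9$ components. This is $\Omega(\min\{|\mathcal A|N,\ \sqrt{|\mathcal A|}/\nu\})$. $\blacksquare$
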